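# On the Convergence of FedAvg Beyond the Device-Sampling Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Averaging (FedAvg) lets $K$ randomly chosen devices take $E$ steps of SGD between communications. For strongly convex and smooth problems with non-iid data, the known guarantees after $R$ rounds contain a term of order $1/R$ caused by device sampling. We show that the server can cancel this term to high order without changing the training loop. It returns a signed average of the global models, with weights computed from which devices took part in which rounds. If the local gradients have $s\ge2$ bounded derivatives, the error for a fixed federation is $O(1/T)+\tilde O(R^{-s})$, where $T=RE$. Accuracy $\epsilon$ therefore takes $\tilde O(\epsilon^{-1/s})$ rounds instead of $O(1/\epsilon)$. For regularized linear, logistic and softmax regression, $s$ is arbitrary. We also prove an $\Omega((KR)^{-s})$ lower bound for arbitrary output rules and adaptive learning rates. It shows that the exponent is optimal among bounds polynomial in the number of devices, and that the additional smoothness is necessary.

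## 1 Introduction

In federated learning, many devices fit a common model while their data stay where they were collected. The standard method is FedAvg (McMahan et al., 2017). Three features of this setting determine its error.

First, communication is expensive, so each device takes many local steps per round. Second, the data are non-iid, so those steps pull the devices toward different minimizers. Third, only some devices take part in a round, so each round optimizes a randomly reweighted objective.

Li et al. (2020) proved an $O(1/T)$ rate with all three features present. Their constant grows like $E^2$, and accuracy $\epsilon$ costs $O(1/\epsilon)$ rounds. Later analyses removed their bounded-gradient assumption and separated a drift term of order $1/R^2$ from a sampling term of order $1/(KR)$ (Karimireddy et al., 2020). The sampling term keeps the number of rounds at order $1/\epsilon$. The remedies we know of change how training is carried out, for example through control variates. We ask how much accuracy is already contained in the models of an ordinary run.

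**Notation.** There are $N$ devices, of which $K\le N$ are drawn per round. A run has $R$ rounds of $E$ local steps, and $T=RE$. The sampling factor $\vartheta$ equals $0$ under full participation, $\frac1K$ under sampling with replacement, and $\frac{N-K}{K(N-1)}$ under sampling without replacement.

**Contributions.** Our main result, Theorem 2, covers both sampling schemes of Li et al. (2020). It gives an output $\hat w$ with

$$
\mathbb E F(\hat w)-F^*=O\Big(\frac{\bar\sigma^2}{\mu T}\Big)+\tilde O\bigg(\frac1{RT}+\Big(\frac{\vartheta}{R}+\frac1{R^2}\Big)^{s}\bigg).
$$

Here $\bar\sigma^2$ bounds the variance of the aggregated gradient noise. The $\tilde O$ hides logarithms, problem constants, and a polynomial in $N$ and the inverse of the smallest device weight. Thus the known heterogeneity terms are raised to the power $s$. To our knowledge, this is the first guarantee faster than $1/R$ for FedAvg with independent device sampling on problems whose local minimizers differ.

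Proposition 1 shows that no fixed averaging rule can achieve this, including Richardson extrapolation. Theorems 3 and 4 show that no output rule achieves better exponents. For $s=1$, they show that the assumptions of Li et al. (2020) alone permit no improvement of the known exponents.

| Paper | Output | Additional condition | Error with exact gradients |
|---|---|---|---|
| Li et al. (2020) | last model | bounded gradients | $E/R$ |
| Karimireddy et al. (2020) | positive average | none | $\vartheta/R+R^{-2}$ |
| Mangold et al. (2025) | extrapolation of two runs | $\vartheta=0$, third derivatives | $R^{-4}$ |
| This paper | calibrated average of one run | $s+1$ derivatives | $(\vartheta/R+R^{-2})^s$ |

*Table 1: Guarantees for FedAvg on a fixed problem, up to logarithms. The third row results from tuning the step size in that paper's bias expansion.*

**Paper organization.** Section 2 describes the algorithm and the output. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 discusses earlier work. The proofs are in the appendices.

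## 2 Federated Averaging (FedAvg)

**Problem formulation.** We minimize $F=\sum_{k=1}^Np_kF_k$ over $\mathbb R^d$, where $p=(p_k)$ is a probability vector with smallest entry $p_{\min}>0$. The minimizer is $w^*$, and $F^*=F(w^*)$.

**Algorithm description.** In round $r=0,\dots,R-1$, device $k$ starts from $w^k_{r,0}=w_r$. The updates are

$$
w^k_{r,i+1}=w^k_{r,i}-\eta_r\nabla F_k(w^k_{r,i},\xi^k_{r,i})\quad(0\le i<E),\qquad w_{r+1}=\sum_ka_{r,k}w^k_{r,E}.
$$

Only devices with $a_{r,k}>0$ need to compute. The samples $\xi^k_{r,i}$ and the probability vectors $a_r$ are mutually independent. We call $(a_r)_{r<R}$ the *participation record* and write $z_r=a_r-p$.

**Full device participation.** Here $a_r=p$.

**Partial device participation.** We use the two schemes of Li et al. (2020). In both, $a_{r,k}$ is the number of times device $k$ is drawn, divided by $K$, and $\mathbb Ez_r=0$.

- *Scheme I* makes $K$ independent draws from $p$.
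- *Scheme II* assumes $p_k=1/N$ and draws a uniform subset of size $K$.

**Learning rate and output.** Fix integers $s\ge2$ and $n\ge1$. With $\mu$ the strong convexity constant, put

$$
b=\Big\lfloor\frac R{2sn}\Big\rfloor,\qquad h=\frac{8s\log R}{\mu b},\qquad \gamma_j=2^{s-j}h,\qquad \Lambda=n\log R. \tag{1}
$$

The run has $s$ stages. Stage $j$ consists of $n$ consecutive blocks of $2b$ rounds and uses $\eta_r=\gamma_j/E$. Leftover rounds keep the last learning rate and are ignored by the output.

Let $W_{j,i}$ be the mean of the global models produced by the last $b$ rounds of block $i$ in stage $j$. The server returns

$$
\hat w=\sum_{j=1}^s\beta_j\sum_{i=1}^n\omega_{j,i}W_{j,i},\qquad \beta_j=\prod_{l\ne j}\frac1{1-2^{l-j}}. \tag{2}
$$

The $\beta_j$ are Lagrange weights: $\sum_j\beta_jP(\gamma_j)=P(0)$ for every polynomial $P$ of degree below $s$. The block weights $\omega_{j,i}$ are specified in Section 3.

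## 3 Convergence Analysis in the Non-iid Setting

FedAvg forgets its starting point within half a block. Apart from gradient noise, $W_{j,i}$ is therefore nearly a function of the record of its own block. We show that this unknown function is very close to a known linear space, whose dimension is polylogarithmic in $R$ and independent of $d$. The server chooses block weights that integrate this space exactly, which cancels the sampling fluctuation. The remaining bias has an expansion in the learning rate, and the $\beta_j$ cancel its leading terms.

### 3.1 Notation and Assumptions

**Assumption 1.** Each $F_k$ is $C^2$ and $\mu I\preceq\nabla^2F_k\preceq LI$, with $\mu>0$.

**Assumption 2.** Conditionally on $w^k_{r,i}$, the noise $\epsilon^k_{r,i}=\nabla F_k(w^k_{r,i},\xi^k_{r,i})-\nabla F_k(w^k_{r,i})$ has mean zero. Its norm has conditional second moment at most $\sigma_k^2$ and fourth moment at most $\tau^4$, where $\tau\ge\sigma_{\max}:=\max_k\sigma_k$.

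**Assumption 3.** Each $F_k$ is $C^{s+1}$, and $\|\nabla^mF_k\|\le M$ in operator norm for $3\le m\le s+1$.

The examples in Li et al. (2020) are regularized linear, logistic and softmax regression on finite datasets. They satisfy these assumptions for every $s$. For Assumption 2, take $L$ to be a smoothness constant of every sample loss $\ell$. Then $\|w-\eta\nabla\ell(w)\|\le(1-\eta\mu)\|w\|+\eta\|\nabla\ell(0)\|$ for $\eta\le1/L$, so the iterates and the noise stay bounded.

Write

$$
\kappa=L/\mu,\qquad \zeta=\max_k\|\nabla F_k(w^*)\|,\qquad \bar\sigma^2=\mathbb E\sum_ka_{r,k}^2\sigma_k^2 .
$$

For balanced weights, both schemes have $\bar\sigma^2\le2\sigma_{\max}^2/K$.

Throughout, $c_s$ denotes a positive constant depending only on $s$. The constant $C$ depends only on $s,\mu,L,M,\tau,\zeta$ and $\|w_0-w^*\|$. Both may change between occurrences. Neither depends on $d,N,K,p,E$ or $R$.

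### 3.2 Convergence Result: Full Device Participation

This case needs only multi-step Richardson extrapolation. We state it first because its lemmas are also used for the main theorem.

**Theorem 1.** *Let Assumptions 1–3 hold. Take $n=1$ and $\omega_{j,1}=1$, so that $\Lambda=\log R$. If $R\ge\max\{3,2^{s+4}s^2\kappa\Lambda\}$, then under full participation, for every $E\ge1$,*

$$
\mathbb EF(\hat w)-F^*\le c_s\frac{\sum_kp_k^2\sigma_k^2}{\mu T}+C\frac{\Lambda^2}{RT}+C\Big(\frac\Lambda R\Big)^{2s}.
$$

### 3.3 Convergence Result: Partial Device Participation

Set

$$
Q=\lceil2^{s+7}s^2\kappa\log R\rceil,\qquad n=\big\lceil648\,(100NQ/p_{\min})^{s-1}\big\rceil. \tag{3}
$$

Number the rounds of a block $0,\dots,2b-1$. Let $\mathcal V$ be the space of functions of its record spanned by $1$ and the iterated sums

$$
\sum_{0\le t_1\prec_1t_2\prec_2\cdots\prec_{m-1}t_m<b'}\ \prod_{l=1}^m t_l^{q_l}z_{t_l,k_l}. \tag{4}
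$$

Here $1\le m<s$, $b'\in\{b,2b\}$, $0\le q_l\le Q$ and $1\le k_l\le N$. Each $\prec_l$ is either $<$ or $=$. The expectations of these sums depend only on the sampling scheme.

**Calibrated weights.** In stage $j$, let $\omega_j\in\mathbb R^n$ be the solution of least Euclidean norm of

$$
\sum_{i=1}^n\omega_{j,i}\,f(\text{record of block }i\text{ of stage }j)=\mathbb Ef\qquad\text{for all }f\in\mathcal V. \tag{5}
$$

If there is no solution with $\|\omega_j\|^2\le2/n$, take $\omega_{j,i}=1/n$ instead. This linear system involves no models, gradients or training data.

**Theorem 2 (main result).** *Let Assumptions 1–3 hold. Use (3) and the calibrated weights, so that $\Lambda\le c_s(\kappa N/p_{\min})^{s-1}\log^sR$. If $R\ge\max\{3,2^{s+4}s^2\kappa\Lambda\}$, then under Scheme I or Scheme II, for every $E\ge1$,*

$$
\mathbb EF(\hat w)-F^*\le c_s\frac{\bar\sigma^2}{\mu T}+C\frac{\Lambda^2}{RT}+C\Big(\frac{\vartheta\Lambda}R+\frac{\Lambda^2}{R^2}\Big)^{s}.
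$$

Scheme II extends to unequal weights by applying the theorem to $Np_kF_k$, which is the rescaling of Li et al. (2020).

### 3.4 Discussions

**Choice of $E$.** Fix a problem with $\bar\sigma>0$. Theorem 2 gives the rate $O(\bar\sigma^2/(\mu T))$ with $R=\tilde O(T^{1/s})$ rounds. Thus $E$ can be as large as $T^{1-1/s}$ up to logarithms. A bound containing $\vartheta/R$ gives that rate only for bounded $E$, and the bound of Li et al. (2020) tends to zero only if $E=o(\sqrt T)$.

**Choice of $K$.** For balanced weights, the leading term has linear speedup in $K$. The sampling term decreases like $K^{-s}$, which agrees with Theorem 3.

**Cost.** Devices keep no state and send nothing extra. The server needs only the aggregated models and the identities of the participants. It stores $sn$ block averages, or a single running sum if the record is drawn in advance.

**Scope.** For balanced weights, $\Lambda$ grows like $N^{2s-2}$, so the gain appears only once $R$ exceeds a polynomial in $N$. We do not claim that this polynomial is optimal. The improvement also concerns FedAvg specifically. SCAFFOLD, which changes the local updates and keeps state on each device, needs only logarithmically many rounds (Karimireddy et al., 2020).

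## 4 Necessity of Calibration and of Higher Smoothness

The output weights cannot be fixed in advance, even for quadratic objectives.

**Proposition 1.** *Let $N\ge2K$. There is a quadratic problem with $\mu=L=1$, $\zeta\le1$, $\|w_0-w^*\|=1$ and exact gradients on which the following holds under either scheme. For any deterministic learning rates and any deterministic affine combination $\hat w$ of $w_0,\dots,w_R$,*

$$
\mathbb EF(\hat w)-F^*\ge\frac1{2+4KR}.
$$

We next allow much more general rules. A *procedure* runs FedAvg with exact gradients. Before the devices of a round are drawn, it chooses that round's $E$ learning rates in $[0,1/L]$, common to all devices. After $R$ rounds it outputs any point. Every choice may be randomized and may depend on the record, local iterates and gradients seen so far.

For $s\ge1$, let $\mathcal P_s$ be the class of problems satisfying Assumptions 1 and 3 with $\mu=\frac12$, $L=3$, $M=1$, $\zeta\le3$ and $\|w_0-w^*\|\le2$. For $s=1$, Assumption 3 adds nothing.

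**Theorem 3.** *Let $N$ be even and $32\log^2(16R)\le K\le N/2$. Under either scheme and for any $E\ge1$, every procedure satisfies*

$$
\mathbb EF(\hat w)-F^*\ge c_s(KR)^{-s}
$$

*on some problem in $\mathcal P_s$ with balanced weights.*

**Theorem 4.** *Let $N=2$ and $E\ge2$, with full participation. Suppose that consecutive learning rates within a round differ by a factor of at most two. Then every procedure satisfies $\mathbb EF(\hat w)-F^*\ge c_sR^{-2s}$ on some problem in $\mathcal P_s$.*

For $N=2K=\Theta(\log^2R)$, Theorems 2 and 3 match up to logarithms. Hence no bound polynomial in $N$ has a better exponent in $R$. Gradients are bounded along all these runs, so the case $s=1$ applies under the assumptions of Li et al. (2020).

## 5 Related Work

Stich (2019) analyzed local SGD for iid data, and Li et al. (2020) treated non-iid data with device sampling. Sharper upper bounds are due to Khaled et al. (2020), Koloskova et al. (2020), Karimireddy et al. (2020) and Qu et al. (2020). Woodworth et al. (2020) and Glasgow et al. (2022) proved lower bounds for constant steps and standard outputs. Recent work refines the heterogeneity assumptions (Patel et al., 2026) and the noise assumptions under partial participation (Wang et al., 2026). SCAFFOLD and FedVARP (Jhunjhunwala et al., 2022) reduce sampling variance during training.

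The closest work is Mangold et al. (2025). They expand the bias of fully participating FedAvg to first order and cancel it with two runs, following Dieuleveut et al. (2020) for SGD. Versini et al. (2026) do the same for decentralized SGD. Theorem 1 is a higher-order, single-run form of this idea. Extrapolation removes bias but leaves the sampling variance, as Proposition 1 shows.

Several tools are borrowed. Lemma 3 uses the linearization of Polyak and Juditsky (1992), and Lemma 4 follows the method of Talay and Tubaro (1990). Equation (5) is calibration in the sense of Deville and Särndal (1992), or equivalently regression on control variates (Portier and Segers, 2019). The features (4) are iterated-sums signatures (Diehl et al., 2020). Matching expected signatures is the idea behind cubature on Wiener space (Lyons and Victoir, 2004), and Hayakawa et al. (2022) used hypercontractivity to build such cubatures from random samples. The lower bounds use the classical argument of hiding a bump where the algorithm never looks.

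Our contribution is to show that blocks of FedAvg lie close to one small, data-independent feature space, and that calibrating on it gives the optimal exponent.

## 6 Conclusion

A run of FedAvg with random device sampling determines the optimum much more accurately than its usual outputs do. With $s$ bounded derivatives of the gradients, reweighting its models reduces the sampling error from order $1/R$ to $R^{-s}$ up to logarithms. The optimal dependence on $N$ and $\kappa$ remains open, and we have not tested the method numerically.

## A Proof of Theorem 1

The lemmas of this appendix hold in the settings of both Theorem 1 and Theorem 2.

### A.1 Additional Notation

Translate so that $w^*=0$. Put $H_k=\nabla^2F_k(0)$, $H=\sum_kp_kH_k$ and $\|x\|_H^2=x^\top Hx$. For a random vector, $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$ with $q\ge2$. Constants may depend on $q$.

For the analysis, idle devices also perform their local steps. The local runs of round $r$ are then independent of $a_r$. For any $X_1,\dots,X_N$ jointly independent of $a_r$, Jensen's inequality gives

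$$
\Big\|\sum_ka_{r,k}X_k\Big\|_q\le\max_k\|X_k\|_q. \tag{6}
$$

Let $x_0=x$ and $x_{i+1}=x_i-\frac\gamma E\nabla F_k(x_i)$. Define

$$
G_k(x,\gamma)=\frac1E\sum_{i<E}\nabla F_k(x_i),\qquad \Phi_k(x,\gamma)=x_E=x-\gamma G_k(x,\gamma).
$$

Write $\bar G=\sum_kp_kG_k$ and $\bar\Phi=\sum_kp_k\Phi_k$. Let $\mathcal B$ be the closed ball about $0$ of radius $\max\{\|w_0\|,\zeta/\mu\}$, and put $\varepsilon(\gamma)=\sqrt{\vartheta\gamma}+\gamma$.

The symbols $y_r,y^k_{r,i},Y_{j,i},\hat y$ denote $w_r,w^k_{r,i},W_{j,i},\hat w$ for the run with exact gradients and the same record.

By (1) and the condition on $R$,

$$
\frac{16s^2\Lambda}R\le\mu h\le\frac{32s^2\Lambda}R,\qquad h\le E\eta_r\le2^{s-1}h\le\frac1L,\qquad e^{-\mu hb/8}=R^{-s}. \tag{7}
$$

In particular, $1/R\le\mu h$.

### A.2 Key Lemmas

**Lemma 1 (Moment bounds).**

(a) *If $\mathbb E[v\mid u]=0$, then $\|u+v\|_q^2\le\|u\|_q^2+(q-1)\|v\|_q^2$.*

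(b) *If $(v_1,\dots,v_N,V)$ is independent of $a_r$ and $\|v_k\|\le V$ for all $k$, then $\|\sum_kz_{r,k}v_k\|_q\le C\sqrt\vartheta\,\|V\|_q$.*

(c) *Let $0<\gamma\le1/\mu$, and let $\lambda_r>0$ satisfy $\lambda_{r+1}\ge(1-\mu\gamma/8)\lambda_r$. Suppose $\alpha_r\ge0$, $\alpha_0\le A\lambda_0$ and*

$$
\alpha_{r+1}\le\sqrt{(1-\mu\gamma/2)^2\alpha_r^2+A^2\gamma\lambda_r^2}+A\gamma\lambda_r.
$$

*Then $\alpha_r\le CA\lambda_r$ for all $r$.*

**Lemma 2 (One round).** *Let $0\le\gamma\le1/L$.*

(a) *Every exact local step preserves $\mathcal B$. The map $\Phi_k(\cdot,\gamma)$ is $(1-\mu\gamma/2)$-Lipschitz.*

(b) *We have $G_k(x,0)=\nabla F_k(x)$ and $\|D_xG_k\|\le L$. All derivatives of $G_k$ in $(x,\gamma)$ of orders $0,\dots,s$ are bounded by $C$ on $\mathcal B\times[0,1/L]$.*

(c) *If $x\in\mathcal B$ is independent of $a_r$, then*

$$
\Big\|\sum_ka_{r,k}\Phi_k(x,\gamma)\Big\|_q\le\sqrt{(1-\mu\gamma/2)^2\|x\|_q^2+C\vartheta\gamma^2}+C\gamma^2.
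$$

**Lemma 3 (Separating the gradient noise).**

$$
\mathbb EF(\hat w)-F^*\le c_s\frac{\bar\sigma^2}{\mu T}+C\frac{\Lambda^2}{RT}+2L\,\mathbb E\|\hat y\|^2.
$$

By Lemma 2(a), for $0<\gamma\le1/L$ the Markov chain $x\mapsto\sum_ka_{r,k}\Phi_k(x,\gamma)$ is a Wasserstein contraction on $\mathcal B$. It therefore converges to a unique invariant law $\pi_\gamma$. Let $\bar x(\gamma)$ be the mean of this law.

**Lemma 4 (Cancelling the bias).** $\ \|\sum_j\beta_j\bar x(\gamma_j)\|\le C\varepsilon(h)^s$.

### A.3 Completing the Proof of Theorem 1

Under full participation, $\pi_\gamma$ is the point mass at the fixed point of $\bar\Phi(\cdot,\gamma)$. Lemma 2(a) and (7) give $\|Y_{j,1}-\bar x(\gamma_j)\|\le CR^{-4s}$. Since $\vartheta=0$, Lemma 4 yields $\|\hat y\|\le Ch^s\le C(\Lambda/R)^s$. Lemma 3 finishes the proof. ∎

### A.4 Deferred Proofs of Key Lemmas

**Proof of Lemma 1.** (a) This is the standard 2-smoothness of $L^q$. We may assume $\|u\|_q>0$. Put $\psi(\theta)=\mathbb E\|u+\theta v\|^q$. Then $\psi'(0)=0$ and $\psi\ge\psi(0)>0$. By Hölder's inequality, $\psi''\le q(q-1)\psi^{1-2/q}\|v\|_q^2$. Hence $(\psi^{2/q})''\le2(q-1)\|v\|_q^2$. Integrate twice over $[0,1]$.

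(b) Condition on the $v_k$ and $V$. Let $S_i$ be the sum of $v_k-\sum_lp_lv_l$ over the first $i$ draws. The vector to be bounded is $S_K/K$.

In Scheme I, part (a) gives $\|S_K\|_q^2\le4(q-1)KV^2$.

In Scheme II, the case $K=N$ is trivial. Otherwise $S_i/(N-i)$ is a martingale (Serfling, 1974). Its $i$-th increment is the drawn vector minus the mean of those still available before the draw, divided by $N-i$. Also,

$$
\sum_{i\le K}\frac1{(N-i)^2}\le\sum_{i\le K}\frac2{(N-i)(N-i+1)}=\frac{2K}{N(N-K)}.
$$

Part (a) now gives $\|S_K/K\|_q^2\le8(q-1)\vartheta V^2$.

(c) Put $A'=A\max\{1,2/\sqrt\mu,8/\mu\}$ and $x=\mu\gamma\le1$. Note that $(1-x/2)^2+x/4\le(1-x/4)^2$. Thus $\alpha_r\le A'\lambda_r$ implies $\alpha_{r+1}\le A'(1-x/4+x/8)\lambda_r\le A'\lambda_{r+1}$. ∎

**Proof of Lemma 2.** (a) A step of size $\eta\le1/L$ is $(1-\mu\eta)$-Lipschitz and moves $0$ by at most $\eta\zeta$. It therefore preserves $\mathcal B$. Moreover, $(1-\mu\gamma/E)^E\le e^{-\mu\gamma}\le1-\mu\gamma/2$.

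(b) The first two claims follow from the definition and $\|D_xx_i\|\le1$. For the third, induct on the order $m\le s$. A derivative $\partial^m$ along unit directions in $(x,\gamma)$ satisfies

$$
\partial^mx_{i+1}=\Big(I-\frac\gamma E\nabla^2F_k(x_i)\Big)\partial^mx_i+\frac{u_i}E.
$$

Here $u_i$ involves only derivatives of $x_i$ of order below $m$ and derivatives of $F_k$ of orders $1,\dots,m+1$ on $\mathcal B$. Thus $\|u_i\|\le C$. The matrix has norm at most one, so summing over at most $E$ steps gives $\|\partial^mx_i\|\le C$. The chain rule then bounds the derivatives of $G_k$.

(c) The vector equals

$$
[\bar\Phi(x,\gamma)-\bar\Phi(0,\gamma)]-\gamma\sum_kz_{r,k}G_k(x,\gamma)-\gamma\bar G(0,\gamma).
$$

Since $\bar G(0,0)=0$, the last term has norm at most $C\gamma^2$. Apply Lemma 1(a,b) to the other two. ∎

**Proof of Lemma 3.** Write $\hat w=\sum_rc_rw_r$. The weights $c_r$ depend only on the record and vanish for $r\le b$. Since $\|\omega_j\|^2\le2/n$ and $nb\ge R/(4s)$, we always have

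$$
\sum_rc_r^2\le c_s/R. \tag{8}
$$

Put $\lambda_r^2=h+(1-\mu h/8)^r$. Both $(\lambda_r)$ and $(\lambda_r^2)$ are admissible in Lemma 1(c) with $\gamma=h$. We have $h\le\lambda_r^2\le C$ for all $r$, and $\lambda_r^2\le Ch$ for $r\ge b$. Define

$$
e_r=w_r-y_r,\qquad \nu_r^k=\eta_r\sum_{i<E}\epsilon^k_{r,i},\qquad \nu_r=\sum_ka_{r,k}\nu_r^k,
$$

$$
\ell_0=0,\qquad \ell_{r+1}=(I-E\eta_rH)\ell_r-\nu_r,\qquad \rho_r=e_r-\ell_r.
$$

*Step 1: moments.* The local differences $e^k_{r,i}=w^k_{r,i}-y^k_{r,i}$ obey

$$
e^k_{r,i+1}=(I-\eta_rB^k_{r,i})e^k_{r,i}-\eta_r\epsilon^k_{r,i},\qquad B^k_{r,i}=\int_0^1\nabla^2F_k(y^k_{r,i}+\theta e^k_{r,i})\,d\theta.
$$

Lemma 1(a) gives

$$
\|e^k_{r,i}\|_4^2\le(1-\mu\eta_r)^{2i}\|e_r\|_4^2+Ch^2/E,\qquad \|\nu_r^k\|_4\le Ch/\sqrt E.
$$

Also $\|y^k_{r,i}-y_r\|\le Ch$. Using (6), Lemma 1(a,c) and Lemma 2(c), we obtain

$$
\|e_r\|_4+\|e^k_{r,i}\|_4+\|\ell_r\|_4\le C\lambda_r/\sqrt E,\qquad \|y^k_{r,i}\|_4\le C\lambda_r. \tag{9}
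$$

*Step 2: linearization.* Summing the local recursion gives $\|e^k_{r,i}-e_r\|_2\le Ch/\sqrt E$. By Assumption 3, $\|B^k_{r,i}-H_k\|\le M(\|y^k_{r,i}\|+\|e^k_{r,i}\|)$. Together with (9) and Hölder's inequality, these imply

$$
\|B^k_{r,i}e^k_{r,i}-H_ke_r\|_2\le C\lambda_r^2/\sqrt E.
$$

Consequently,

$$
\rho_{r+1}=(I-E\eta_rH)\rho_r-E\eta_r\sum_kz_{r,k}H_ke_r+\delta_r,\qquad \|\delta_r\|_2\le Ch\lambda_r^2/\sqrt E.
$$

The middle term has mean zero given the earlier rounds. Its $L^2$ norm is at most $Ch\lambda_r/\sqrt E\le C\sqrt h\,\lambda_r^2/\sqrt E$. Lemma 1(a,c) gives $\|\rho_r\|_2\le C\lambda_r^2/\sqrt E$.

Let $\hat\ell=\sum_rc_r\ell_r$ and $\hat\rho=\sum_rc_r\rho_r$. By (8), $\|\hat\rho\|^2\le\frac{c_s}R\sum_{r>b}\|\rho_r\|^2$, and likewise for $\hat\ell$. Therefore

$$
\mathbb E\|\hat\rho\|^2+\mathbb E\|\hat\ell\|^4\le Ch^2/E\le C\Lambda^2/(RT). \tag{10}
$$

*Step 3: the linear term.* Put $\phi(t)=e^{-\mu ht/2}/\sqrt{t+1}$. Comparison with an integral gives $\Sigma:=\sum_{t\ge0}\phi(t)\le5/\sqrt{\mu h}$. Since $x(1-x)^t\le1/(t+1)$ on $[0,1]$, for $i<r$ we have

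$$
\Big\|H^{1/2}\prod_{i<l<r}(I-E\eta_lH)\Big\|\le\frac{\phi(r-1-i)}{\sqrt h}.
$$

Given the whole record, the $\nu_i$ are martingale differences. Their second moments are at most $4^sh^2v_i/E$, where $v_i=\sum_ka_{i,k}^2\sigma_k^2$. Put $S_r=\sum_{i<r}\phi(r-1-i)v_i$. Orthogonality, Cauchy–Schwarz and (8) give

$$
\mathbb E\big[\|\hat\ell\|_H^2\mid\text{record}\big]\le\frac{4^sh}E\sum_iv_i\Big(\sum_{r>i}|c_r|\phi(r-1-i)\Big)^2\le\frac{4^sh\Sigma}E\sum_rc_r^2S_r\le\frac{c_s}T\sqrt{\frac h\mu}\max_rS_r.
$$

Under full participation, $S_r\le\Sigma\bar\sigma^2$.

Under partial participation, we may assume $\sigma_{\max}>0$. The summands of $S_r$ are independent and lie in $[0,\sigma_{\max}^2]$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{S_r/\sigma_{\max}^2}\le e^{2\Sigma\bar\sigma^2/\sigma_{\max}^2}$. Hence

$$
\mathbb E\max_rS_r\le2\Sigma\bar\sigma^2+\sigma_{\max}^2\log R.
$$

Since $a_{r,k}^2\ge a_{r,k}/K$, we have $\sigma_{\max}^2\le N\bar\sigma^2/p_{\min}$. By the AM–GM inequality, (3) and (7),

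$$
\sqrt{\frac h\mu}\,\sigma_{\max}^2\log R\le\frac{\bar\sigma^2}\mu+\frac{hN\tau^2\log^2R}{p_{\min}}\le\frac{\bar\sigma^2}\mu+C\frac{\Lambda^2}R.
$$

In all cases,

$$
\mathbb E\|\hat\ell\|_H^2\le c_s\frac{\bar\sigma^2}{\mu T}+C\frac{\Lambda^2}{RT}. \tag{11}
$$

*Step 4: the objective.* The point $\hat w$ is the midpoint of $2\hat\ell$ and $2(\hat\rho+\hat y)$. Convexity, Taylor's theorem for the first point and smoothness for the second give

$$
F(\hat w)-F^*\le\|\hat\ell\|_H^2+\tfrac23M\|\hat\ell\|^3+L\|\hat\rho+\hat y\|^2\le2\|\hat\ell\|_H^2+C\|\hat\ell\|^4+2L\|\hat\rho\|^2+2L\|\hat y\|^2.
$$

Take expectations and use (10) and (11). ∎

**Proof of Lemma 4.** Fix $0<\gamma\le1/L$, write $\varepsilon=\varepsilon(\gamma)$, and let $x\sim\pi_\gamma$. Apply Lemmas 2(c) and 1(c) to the chain started at $0$ and pass to the limit. This gives $\|x\|_q\le C\varepsilon$.

A *term of type $(i,m)\ne(0,0)$* is a quantity $\gamma^i\mathbb Ef(x)$, where $f(x)=A[x,\dots,x]$ for a scalar $m$-linear form $A$ that has norm at most $C$ and does not depend on $\gamma$. We claim that every term equals $P(\gamma)$ up to an error $C\varepsilon^s$, for a polynomial $P$ of degree below $s$ with $P(0)=0$.

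If $i+m\ge s$, take $P=0$. If $m=0$, the claim is immediate. For the finitely many remaining types, use downward induction on the *index* $3i+m$.

Set $g(x)=\int_0^\infty f(e^{-tH}x)\,dt$. This is given by an $m$-linear form of norm at most $\|A\|/(m\mu)$, and $Dg(x)[Hx]=f(x)$. Let $V=\sum_ka_{r,k}G_k(x,\gamma)$, with $a_r$ independent of $x$. Invariance gives $\mathbb Eg(x-\gamma V)=\mathbb Eg(x)$. Expanding the polynomial $g$ exactly,

$$
\mathbb Ef(x)=-\mathbb E\,Dg(x)[\bar G(x,\gamma)-Hx]+\sum_{l=2}^m\frac{(-1)^l\gamma^{l-1}}{l!}\,\mathbb E\,D^lg(x)[V,\dots,V]. \tag{12}
$$

Replace each $G_k$ by its Taylor polynomial of degree $s-1$ at $(0,0)$. By Lemma 2(b), this changes (12) by at most $C\,\mathbb E(\|x\|+\gamma)^s\le C\varepsilon^s$. After averaging over $a_r$, the right side is a sum of at most $c_s$ terms.

Every monomial in the expansion of $\bar G-Hx$ contains $\gamma$ or has degree at least two in $x$. The first expression in (12) thus produces terms of index at least $m+1$. The $l$-th summand produces terms of index at least $3(l-1)+m-l\ge m+1$. After multiplication by $\gamma^i$, all indices exceed $3i+m$. This proves the claim.

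Apply the claim to $f(x)=\langle u,x\rangle$ for a unit vector $u$. Since $\sum_j\beta_jP(\gamma_j)=0$, we get $|\langle u,\sum_j\beta_j\bar x(\gamma_j)\rangle|\le C\varepsilon(h)^s$ uniformly in $u$. ∎

## B Proof of Theorem 2

### B.1 Additional Notation

Fix a stage $j$. Write $\gamma=\gamma_j$ and $\varepsilon=\varepsilon(\gamma)$, and omit $\gamma$ from $G_k$ and $\Phi_k$. Let $x^\circ\in\mathcal B$ be the fixed point of $\bar\Phi$. Given the record of one block and $\theta\in[0,1]$, define

$$
x_0(\theta)=x^\circ,\qquad x_{t+1}(\theta)=\sum_k(p_k+\theta z_{t,k})\Phi_k(x_t(\theta)),\qquad Y^\circ=\frac1b\sum_{t=b+1}^{2b}x_t(1).
$$

The coefficients form a probability vector, so $x_t(\theta)\in\mathcal B$. At $\theta=0$ the sequence stays at $x^\circ$. At $\theta=1$ it is FedAvg with exact gradients. A superscript $(m)$ denotes the $m$-th derivative in $\theta$.

### B.2 Key Lemmas

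**Lemma 5 (Approximating a block).** *There is a vector-valued function $f$ of the block record, with all coordinates in $\mathcal V$, such that $\|Y^\circ-f\|_2\le C\varepsilon^s$.*

**Lemma 6 (Fourth moments of the features).** *Every $f\in\mathcal V$ satisfies $\mathbb Ef^4\le(25/p_{\min})^{s-1}(\mathbb Ef^2)^2$.*

**Lemma 7 (Existence of small weights).** *With probability at least $1-R^{-2s}$, system (5) has a solution with $\|\omega_j\|^2\le2/n$.*

### B.3 Completing the Proof of Theorem 2

Let $Y_i^\circ$ and $f_i$ be $Y^\circ$ and $f$ evaluated on block $i$ of stage $j$. Lemma 2(a) and (7) give

$$
\|Y_{j,i}-Y_i^\circ\|\le CR^{-4s},\qquad \|\mathbb EY^\circ-\bar x(\gamma_j)\|\le CR^{-4s}. \tag{13}
$$

For the second inequality, couple the block with a chain started from $\pi_{\gamma_j}$.

Put $\Delta_i=Y_i^\circ-f_i$. On the event of Lemma 7, we have $\sum_i\omega_{j,i}f_i=\mathbb Ef$ and $\sum_i\omega_{j,i}=1$. Hence

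$$
\Big\|\sum_i\omega_{j,i}Y_i^\circ-\mathbb EY^\circ\Big\|^2=\Big\|\sum_i\omega_{j,i}(\Delta_i-\mathbb E\Delta_i)\Big\|^2\le\frac2n\sum_i\|\Delta_i-\mathbb E\Delta_i\|^2.
$$

By Lemma 5, the right side has expectation at most $C\varepsilon^{2s}$. Off that event the weights are uniform and the left side is at most $C$. This contributes at most $CR^{-2s}\le C\varepsilon^{2s}$.

Since $\sum_i|\omega_{j,i}|\le\sqrt2$, (13) now gives

$$
\Big\|\sum_i\omega_{j,i}Y_{j,i}-\bar x(\gamma_j)\Big\|_2\le C\varepsilon(h)^s.
$$

Combine the stages with the weights $\beta_j$ and apply Lemma 4. The result is $\mathbb E\|\hat y\|^2\le C(\vartheta h+h^2)^s$. The theorem follows from (7) and Lemma 3. ∎

### B.4 Deferred Proofs of Key Lemmas

**Proof of Lemma 5.** *Step 1: derivatives in $\theta$.* For $1\le m\le s$, we have $x_0^{(m)}=0$ and

$$
x^{(m)}_{t+1}=D\bar\Phi(x_t)x_t^{(m)}-\gamma\theta\sum_kz_{t,k}DG_k(x_t)x_t^{(m)}-\gamma\sum_kz_{t,k}V^m_{t,k}-\gamma U_t^m, \tag{14}
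$$

where

$$
V^m_{t,k}=m\,\partial_\theta^{m-1}[G_k(x_t)],\qquad U_t^m=\sum_k(p_k+\theta z_{t,k})\big(\partial_\theta^m[G_k(x_t)]-DG_k(x_t)x_t^{(m)}\big).
$$

By the chain rule and Lemma 2(b), these are sums of at most $c_s$ bounded multilinear maps applied to derivatives of $x_t$. In $V^m_{t,k}$ the orders of the derivatives add up to $m-1$. In $U_t^m$ there are at least two derivatives, and their orders add up to $m$.

We prove by induction on $m$ that, for all $q\ge2$, $t$ and $\theta$,

$$
\|x_t^{(m)}(\theta)\|_q\le C\varepsilon^m. \tag{15}
$$

The induction hypothesis and Hölder's inequality give

$$
\|U_t^m\|_q\le C\varepsilon^m,\qquad \big\|\max_k\|V^m_{t,k}\|\big\|_q\le C\varepsilon^{m-1}.
$$

For $m=1$ these hold because $U_t^1=0$ and $G_k$ is bounded.

The first two terms of (14) add up to $\sum_k(p_k+\theta z_{t,k})D\Phi_k(x_t)x_t^{(m)}$, whose norm is at most $(1-\mu\gamma/2)\|x_t^{(m)}\|$. Summing a geometric series gives the preliminary bound $\|x_t^{(m)}\|_q\le C\varepsilon^{m-1}$.

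Now group the second and third terms of (14). They have mean zero given the earlier rounds. By Lemma 1(b) and the preliminary bound, their $L^q$ norm is at most $C\gamma\sqrt\vartheta\,\varepsilon^{m-1}\le C\sqrt\gamma\,\varepsilon^m$. Lemma 1(a,c), with the constant sequence $\varepsilon^m$, proves (15).

Put $u_t^m=x_t^{(m)}(0)$. Taylor's formula with integral remainder gives

$$
\Big\|x_t(1)-x^\circ-\sum_{m=1}^{s-1}\frac{u_t^m}{m!}\Big\|_2\le C\varepsilon^s. \tag{16}
$$

*Step 2: polynomial approximation in time.* Let $A=D\bar G(x^\circ)$ and $J=I-\gamma A$, so that $\|A\|\le L$ and $\|J\|\le1$. At $\theta=0$, equation (14) becomes

$$
u_t^m=-\gamma\sum_{i<t}J^{t-1-i}\Big(U_i^m+\sum_kz_{i,k}V^m_{i,k}\Big). \tag{17}
$$

The multilinear maps in $U_i^m$ and $V^m_{i,k}$ are now evaluated at $x^\circ$. They are therefore deterministic and independent of $i$.

Put $X=2^{s+3}s\kappa\log R$, so that $2b\gamma L\le X$, and let $q_0=\lceil6X\rceil$. Define the matrix polynomial

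$$
\tilde J(t)=\sum_{l=0}^{q_0}\binom tl(-\gamma A)^l.
$$

For integers $0\le t\le2b$,

$$
\|J^t-\tilde J(t)\|\le\sum_{l>q_0}\frac{X^l}{l!}\le\sum_{l>q_0}\Big(\frac{eX}l\Big)^l\le2^{-q_0}\le R^{-2s}.
$$

Define $\tilde u_t^m$ recursively by (17), with $\tilde J(\cdot)$ in place of the powers of $J$ and $\tilde u$ in place of $u$ inside $U$ and $V$. Since $2b\gamma\le C\log R$, multilinearity and induction on $m$ give, for every record,

$$
\|u_t^m\|+\|\tilde u_t^m\|\le C(\log R)^{2m-1},\qquad \|u_t^m-\tilde u_t^m\|\le CR^{-2s}(\log R)^{2m-1}.
$$

The last quantity is at most $CR^{-s}\le C\varepsilon^s$. By (16), the function

$$
f=x^\circ+\frac1b\sum_{t=b+1}^{2b}\sum_{m=1}^{s-1}\frac{\tilde u_t^m}{m!}
$$

satisfies $\|Y^\circ-f\|_2\le C\varepsilon^s$.

*Step 3: the coordinates of $f$ lie in $\mathcal V$.* Let $\mathcal K(m,q)$ be the linear space of sequences

$$
v_t=\sum_{k_1,\dots,k_m}\ \sum_{0\le t_1,\dots,t_m<t}P_{k_1,\dots,k_m}(t,t_1,\dots,t_m)\prod_{l=1}^mz_{t_l,k_l}
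$$

with the following property. On each ordering of $t_1,\dots,t_m$, with ties allowed, each kernel agrees with a deterministic vector-valued polynomial of total degree at most $q$. Constants form $\mathcal K(0,0)$. Three closure rules hold.

1. Applying a fixed multilinear map to such sequences adds their values of $m$ and their values of $q$.
2. If $v\in\mathcal K(m,q)$ and $m\ge1$, then $\sum_{i<t}\tilde J(t-1-i)v_i\in\mathcal K(m,q+q_0+1)$. Indeed, the new kernel sums a polynomial over $\max_lt_l<i<t$, and on each ordering the maximum is a fixed coordinate.
3. If $v\in\mathcal K(m-1,q)$, then $\sum_{i<t}\tilde J(t-1-i)z_{i,k}v_i\in\mathcal K(m,q+q_0)$. Here $i$ becomes the new, strictly largest time index.

By induction, $\tilde u^m\in\mathcal K(m,(2m-1)(q_0+1))$. To see this, note that rule 1 gives kernels of degree at most $(2m-2)(q_0+1)$ for both $U^m$ and $V^m$. Rules 2 and 3 then apply to (17).

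Finally, write $\sum_{t=b+1}^{2b}=\sum_{t\le2b}-\sum_{t\le b}$. For $b'\in\{b,2b\}$, summing a kernel over $\max_lt_l<t\le b'$ gives a polynomial in $t_1,\dots,t_m$ on each ordering. Its degree is at most $2s(q_0+1)\le14sX\le Q$. Splitting by ordering and by monomial expresses each coordinate of $f$ through $1$ and the sums (4). ∎

**Proof of Lemma 6.** We use the tensorization argument of Bonami (1970). Call an individual draw in Scheme I, or the subset drawn in one round of Scheme II, an *atom*. Represent each atom by its indicator vector in $\{0,1\}^N$. The atoms are independent, and every element of $\mathcal V$ is a polynomial of total degree below $s$ in their coordinates.

For one atom, let $\mathcal U_l$ be the space of polynomial functions of degree at most $l$. We first show that

$$
\|g\|_\infty^2\le p_{\min}^{-l}\|g\|_2^2\qquad(g\in\mathcal U_l,\ l\ge1). \tag{18}
$$

In Scheme I, this holds because every outcome has probability at least $p_{\min}$.

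In Scheme II, the coordinates sum to $K$. Thus $\mathcal U_l$ is spanned by monomials of degree exactly $l$, and $\dim\mathcal U_l\le N^l$. Permutations preserve $\mathcal U_l$ and act transitively on the outcomes. The sum of squares of an orthonormal basis is therefore the constant $\dim\mathcal U_l$, and Cauchy–Schwarz gives (18).

In both schemes it follows that $\|g\|_4\le p_{\min}^{-l/4}\|g\|_2$.

Let $\mathcal W_0$ be the constants and $\mathcal W_l=\mathcal U_l\ominus\mathcal U_{l-1}$. Let $\mathsf T$ multiply $\mathcal W_l$ by $\varrho^l$, where $\varrho=(p_{\min}/25)^{1/4}$. For $g=\sum_{l\ge1}g_l$ with $g_l\in\mathcal W_l$,

$$
U:=\|\mathsf Tg\|_4\le\sum_{l\ge1}5^{-l/2}\|g_l\|_2\le\tfrac12\|g\|_2.
$$

Since $\mathbb E\mathsf Tg=0$, for every real $c$ we get

$$
\mathbb E(c+\mathsf Tg)^4\le c^4+6c^2U^2+4|c|U^3+U^4\le c^4+8c^2U^2+3U^4\le(c^2+\|g\|_2^2)^2.
$$

Thus $\mathsf T$ is a contraction from $L^2$ to $L^4$. By Minkowski's integral inequality, so is its tensor product over all atoms.

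Any $f\in\mathcal V$ lies in the sum of the spaces $\mathcal W_{l_1}\otimes\mathcal W_{l_2}\otimes\cdots$ with $\sum_il_i<s$. Its preimage under the tensor product therefore has $L^2$ norm at most $\varrho^{-(s-1)}\|f\|_2$. Hence $\|f\|_4\le\varrho^{-(s-1)}\|f\|_2$. ∎

**Proof of Lemma 7.** We use the following case of Oliveira (2013, Theorem 3.1).

> Let $\phi_1,\dots,\phi_n\in\mathbb R^D$ be iid with $\mathbb E\phi_1\phi_1^\top=I$. Suppose $B>1$ and $\mathbb E\langle u,\phi_1\rangle^4\le B\|u\|^4$ for all $u$. For $\delta\in(0,1)$, with probability at least $1-\delta$, the smallest eigenvalue of $\hat\Sigma=\frac1n\sum_i\phi_i\phi_i^\top$ is at least $1-7\sqrt{B(D+2\log(2/\delta))/n}$.

Let $\phi_i$ be an orthonormal basis of $\mathcal V$ evaluated on block $i$. Counting the sums (4),

$$
D\le\sum_{m=0}^{s-1}(2N(Q+1))^m\le(4NQ)^{s-1}.
$$

Lemma 6 allows $B=(25/p_{\min})^{s-1}$. For $\delta=R^{-2s}$ we have $2\log(2/\delta)\le Q$. By (3), $n\ge324B(D+2\log(2/\delta))$. Hence $\hat\Sigma\succeq I/2$ with probability at least $1-\delta$.

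Since $1\in\mathcal V$, the vector $\bar\phi=\mathbb E\phi_1$ has norm one. The weights $\omega_{j,i}=\frac1n\phi_i^\top\hat\Sigma^{-1}\bar\phi$ satisfy $\sum_i\omega_{j,i}\phi_i=\bar\phi$, which is (5). Their squared norm is $\frac1n\bar\phi^\top\hat\Sigma^{-1}\bar\phi\le2/n$. ∎

## C The Examples in Section 4

### C.1 The Quadratic Example and Proof of Proposition 1

Let $d=N$ and $p_k=1/N$, and let $\mathbf e_k$ be the standard basis vectors. Take

$$
F_k(w)=\tfrac12\|w-(\mathbf e_k-p)\|^2,\qquad \|w_0\|=1.
$$

Then $w^*=0$ and $F(w)-F^*=\frac12\|w\|^2$. A round with learning rates $\eta_{r,0},\dots,\eta_{r,E-1}$ gives

$$
w_{r+1}=(1-\alpha_r)w_r+\alpha_rz_r,\qquad \alpha_r=1-\prod_i(1-\eta_{r,i}). \tag{19}
$$

In Proposition 1, the output therefore has the form $\hat w=cw_0+\sum_{r<R}c_rz_r$, with deterministic coefficients summing to one. The $z_r$ are independent and centered, and $\|z_r\|^2=\|a_r\|^2-1/N\ge1/(2K)$. By Cauchy–Schwarz,

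$$
\mathbb E\|\hat w\|^2\ge c^2+\frac1{2K}\sum_rc_r^2\ge\frac1{1+2KR}.\qquad∎
$$

### C.2 Hiding the Optimum

**Lemma 8.** *Consider a quadratic problem with $I\preceq\nabla^2F_k\preceq2I$, $w^*=0$, $\zeta\le1$ and $\|w_0\|=1$. Let $\mathcal A$ be a fixed set of devices of total weight $\frac12$, and let $0<\delta\le1$. Suppose that, under a given procedure, all local iterates of devices in $\mathcal A$ have norm at least $\delta$ with probability at least $\frac12$. Then the procedure has expected error at least $c_s\delta^{2s}$ on some problem in $\mathcal P_s$.*

**Proof.** Let $\chi$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[\frac12,\infty)$. For a unit vector $u$, put $\psi(w)=c\langle u,w\rangle\chi(\|w\|^2)$. Choose $c>0$, depending only on $s$, so that the derivatives of $\psi$ of orders $1,\dots,s+1$ have operator norm at most $\frac12$.

Add $\delta^{s+1}\psi(w/\delta)$ to $F_k$ for each $k\in\mathcal A$. The new global gradient at $0$ has norm $c\delta^s/2$. The new minimizer $\tilde w^*$ therefore satisfies $c\delta^s/6\le\|\tilde w^*\|\le\frac12$, and both problems belong to $\mathcal P_s$.

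Run the procedure on both problems with the same randomness. On the stated event, induction over the steps shows that the two runs coincide, and so do their outputs. Since $\|\hat w\|^2+\|\hat w-\tilde w^*\|^2\ge\|\tilde w^*\|^2/2$, one of the problems has mean squared error at least $\|\tilde w^*\|^2/8$. Strong convexity concludes the proof. ∎

### C.3 Proof of Theorem 3

Use the example of Section C.1 with $\mathcal A=\{1,\dots,N/2\}$. Let $\Pi$ be the orthogonal projection onto the vectors that vanish on $\mathcal A$ and have coordinate sum zero. Choose the unit vector $w_0$ in its range. Then $\Pi(\mathbf e_k-p)=0$ for $k\in\mathcal A$, and $\|w_r\|\le1$ by (19).

*Good rounds.* Put $v=1/(8K)$. Condition on the past and on $\alpha=\alpha_r$. Suppose $x=\Pi w_r\ne0$, and let

$$
u=x/\|x\|,\qquad A=\sum_{k\notin\mathcal A}a_{r,k}.
$$

Call the round *good* if $\frac14\le A\le\frac34$ and $\langle u,z_r\rangle\ge-\sqrt v/2$. In a good round,

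$$
\|\Pi z_r\|^2=\sum_{k\notin\mathcal A}a_{r,k}^2-\frac{2A^2}N\ge\frac{A(1-A)}K\ge v.
$$

The variable $K\langle u,z_r\rangle$ is a sum of $K$ sampled coordinates of $u$. Each has mean zero, variance $1/N$ and absolute value at most one. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain under Scheme I

$$
\mathbb E\langle u,z_r\rangle^2\le\frac{8v}N,\qquad \mathbb Ee^{-K\langle u,z_r\rangle}\le(1+1/N)^K\le e^{1/2}.
$$

These bounds also hold under Scheme II. Indeed, for a continuous convex function of the sample sum, the expectation without replacement is at most that with replacement (Hoeffding, 1963, Theorem 4). Hoeffding's inequality for $A$ likewise holds under both schemes. A round is therefore bad with conditional probability at most

$$
2e^{-K/8}+e^{1/2-\sqrt{K/32}}\le4e^{-\sqrt{K/32}}\le\frac1{4R}.
$$

*A supermartingale.* Define

$$
S=(1-\alpha)^2\|x\|^2+\alpha^2v,\qquad \theta=\frac{\alpha^2v}S,\qquad U=\frac{2\alpha(1-\alpha)\langle x,z_r\rangle}S.
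$$

In a good round, $U\ge-\frac12$ and $\|\Pi w_{r+1}\|^2\ge S(1+U)>0$. The hypothesis implies $N\ge128$, so $\mathbb EU=0$ and $\mathbb EU^2\le32\theta(1-\theta)/N\le\theta/4$.

The polynomial $1-U+2U^2$ is positive everywhere and is at least $1/(1+U)$ for $U\ge-\frac12$. Hence

$$
\mathbb E\frac{\mathbf 1_{\rm good}}{\|\Pi w_{r+1}\|^2}\le\frac{1+\theta/2}S\le\frac1{(1-\alpha)^2\|x\|^2+\alpha^2v/2}\le\frac1{\|x\|^2}+16K.
$$

The last step is Cauchy–Schwarz applied to $(1-\alpha)+\alpha=1$.

Let $Z_r=\|\Pi w_r\|^{-2}$ if all earlier rounds were good, and $Z_r=0$ otherwise. Then $Z_r+16K(R-r)$ is a nonnegative supermartingale with initial value at most $17KR$. By the maximal inequality, it reaches $68KR$ with probability at most $\frac14$. Thus, with probability at least $\frac12$, all rounds are good and

$$
\|\Pi w_r\|\ge\frac1{9\sqrt{KR}}\qquad\text{for all }r\le R.
$$

*Local iterates.* A local iterate of a device $k\in\mathcal A$ has the form $(1-\alpha')w_r+\alpha'(\mathbf e_k-p)$ with $0\le\alpha'\le1$. If $\alpha'\le\frac34$, its norm is at least $\|\Pi w_r\|/4$. Otherwise its norm is at least $\frac34\sqrt{1-1/N}-\frac14\ge\frac14$. Lemma 8 applies with $\delta=1/(36\sqrt{KR})$. ∎

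### C.4 Proof of Theorem 4

Take $d=1$, $p_1=p_2=\frac12$ and $w_0=1$, with

$$
F_1(w)=\tfrac12(w-1)^2,\qquad F_2(w)=(w+\tfrac12)^2.
$$

Then $w^*=0$. For a round with learning rates $\eta_0,\dots,\eta_{E-1}\le\frac13$, put

$$
A_i=\prod_{l<i}(1-\eta_l),\qquad B_i=\prod_{l<i}(1-2\eta_l),\qquad D_i=1-2A_i+B_i.
$$

Direct calculation gives

$$
w_{r+1}=\frac{A_E+B_E}2\,w_r+\frac{D_E}4.
$$

Let $d_i=\eta_iA_i$ and $\alpha=\sum_id_i=1-A_E$. Since $0\le B_i\le A_i^2$,

$$
D_{i+1}-D_i=2\eta_i(A_i-B_i)\ge2d_i\sum_{l<i}d_l.
$$

Summing gives $D_E\ge\alpha^2-\sum_id_i^2$. By the condition on the learning rates, each $d_i$ has a neighbor at least $d_i/3$. Thus $d_i\le\frac34\alpha$ and $D_E\ge\alpha^2/4$. It also follows that $(A_E+B_E)/2\ge\max\{0,1-\frac32\alpha\}$.

Consequently, $w_r\ge y\ge0$ implies

$$
w_{r+1}\ge y-\tfrac32\alpha y+\tfrac1{16}\alpha^2\ge y-9y^2.
$$

By induction, $w_r\ge1/(18(r+1))$ for all $r$. The local iterates of device 1 lie between $w_r$ and $1$. Lemma 8 applies with $\mathcal A=\{1\}$ and $\delta=1/(18(R+1))$. ∎
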